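# A Geometric-Mean Law for Hybrid Over-the-Air and Digital Model Aggregation in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated edge learning (FEEL) with hybrid aggregation, each of $N$ devices sends $K^{[g]}$ out of $d$ entries over the air, and $K^{[l]}$ entries over its own digital link, in every round. The existing guarantee for this uplink is an $O(1/T)$ rate, which needs bounded gradients and a growing transmit power. We propose a scheme for the same uplink that uses constant power and converges linearly down to the statistical error, for arbitrarily heterogeneous data. For a large condition number $\kappa$, it halves the error every $O\big(\sqrt\kappa+d\sqrt{\kappa}/\sqrt{(K^{[g]}+K^{[l]})(K^{[g]}+NK^{[l]})}\big)$ rounds. We prove that, in high dimension, no gradient-based algorithm is faster by more than a factor logarithmic in $N$ and the signal-to-noise ratio, whatever masks and codes it uses. The two links together can therefore outperform either one alone by a factor of nearly $N^{1/4}$.

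## I. Introduction

In federated edge learning (FEEL), wireless devices fit a common model to their local data by exchanging updates with a base station (BS). Models are large and uplink resources are scarce, so the speed of training depends on how the updates are aggregated.

One approach is to compress each update and send it over an orthogonal digital link, using quantization [2], sparsification with error feedback [3], [4], or gradient differences [5]. With $K^{[l]}$ entries per round, the accelerated method ADIANA [6], as analyzed in [7], halves the error in $O\big(d/K^{[l]}+\sqrt\kappa+d\sqrt\kappa/(\sqrt N K^{[l]})\big)$ rounds. The matching lower bound in [7] concerns linear-span methods with a worst-case compressor, and does not cover masks chosen from the data. The lower bounds in [8], [9] allow general encoders, but do not grow with $\kappa$.

A second approach is over-the-air computation, in which the channel adds the updates. Federated averaging retains its $O(1/T)$ rate over a noisy channel under suitable power control [10], and limits for non-smooth losses are given in [11]. Even without channel noise, accelerated methods that spread each gradient over several rounds, as in [12], need about $d\sqrt\kappa/K^{[g]}$ rounds to halve the error.

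Sun, Zhou, Niu and Gündüz [1] combine the two links in their TCS-H algorithm. Their Theorem 1 treats $L$-smooth, $\mu$-strongly convex losses whose stochastic gradients have second moment at most $G^2$. With $H$ mini-batches of size $B$ per round and channel noise variance $\sigma_0^2$, its leading terms after $T$ rounds are

$$O\left(\frac{\kappa G^2}{\mu NHBT}+\frac{\kappa L\sigma_0^2K^{[g]}}{N^2T}\right),\qquad \kappa=\frac L\mu. \tag{1}$$

The power scalar in that theorem makes the transmit energy of round $t$ scale as $t^2$. The bound also does not show whether having both links is useful.

In this paper, we show that the speed of hybrid aggregation is governed by the geometric mean of what one device sends and what the BS receives. Define

$$\gamma_1=\frac{K^{[g]}+K^{[l]}}{d},\qquad \gamma_N=\frac{K^{[g]}+NK^{[l]}}{d},\qquad \tau_0=\sqrt\kappa\left(1+\frac1{\sqrt{\gamma_1\gamma_N}}\right).$$

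We propose time-correlated references with hybrid aggregation (TCR-H), a new algorithm for the uplink of [1]. At constant power, its error decays exponentially with time constant $O(N/\gamma_N+\tau_0)$, apart from a statistical term of optimal asymptotic order (Theorem 1). We then prove a converse for arbitrary joint coding over the two links (Theorem 2). Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. Time-Correlated References with Hybrid Aggregation for FEEL

We consider the system of [1] with $N\ge2$ devices and full participation. The goal is to minimize $F=\frac1N\sum_nF_n$ over $\mathbb R^d$. Let $w^*$ be the minimizer and $F^*$ the minimum.

In each round, the BS broadcasts over an error-free downlink, and each device evaluates at most $HB$ sample gradients. Each device then sends an analog vector with $K^{[g]}$ entries and a digital message with $K^{[l]}$ quantized entries, where $0\le K^{[g]}\le d$ and $1\le K^{[l]}\le d$. Shared randomness is available.

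After channel inversion, the BS observes the sum of the analog vectors plus noise $\mathcal N(0,\sigma_0^2\mathbf I)$. Every analog vector must have squared norm at most $K^{[g]}P$. For channel gains of at least $h_{\min}$, the transmit power is thus at most $P/h_{\min}^2$. We assume $\mathrm{SNR}=P/\sigma_0^2\ge1$. For a smaller SNR, the scheme applies with $K^{[g]}$ replaced by $\lfloor K^{[g]}\,\mathrm{SNR}\rfloor$.

For device vectors $v_1,\dots,v_N$, let $\bar v$ be their mean and $\|v_n\|_{\rm av}^2=\frac1N\sum_n\|v_n\|^2$. TCR-H uses three operations, which are constructed in Section III.

*1) REFRESH:* In $R$ rounds, each device obtains an approximation $\hat v_n$ of $v_n$, and the BS learns the mean of these approximations exactly. This maintains references $h_n$ that follow the local gradients.

*2) AIR:* In $p$ rounds, the BS obtains an accurate estimate of $\bar v$.

*3) SPARSE:* In one round, the BS obtains a coarse estimate of $\bar v$.

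Let $\widehat\nabla_sF_n(x)$ be the average of the $sHB$ fresh sample gradients that device $n$ computes at $x$ in $s$ rounds. Training is divided into stages. Each stage has a frame length $s\in\{1,p\}$, an operation $\mathrm{LINK}\in\{\mathrm{SPARSE},\mathrm{AIR}\}$, and two periods $I_1=p/s$ and $I_2=I_1\lceil R/p\rceil$.

**Algorithm 1: One stage of TCR-H**

**Input:** a model $w$, references $h_n$, and a multiple $I$ of $I_2$.

**Initialization:** $\theta=12/I$, $\alpha=10/(\mu I)$, $\beta_1=1/(4I_1)$, $\beta_2=1/(4I_2)$, $\beta_0=1-\theta-\beta_1-\beta_2$, and $y_0=z_0=\tilde z=a_1=a_2=w$.

**For** $k=0,\dots,I-1$:

1. If $k>0$ and $I_2\mid k$, set $a_2=y_j$, with $j$ uniform in $\{k-I_2,\dots,k-1\}$.
2. If $k>0$ and $I_1\mid k$, set $(a_1,\tilde z)=(y_j,z_j)$, with $j$ uniform in $\{k-I_1,\dots,k-1\}$.
3. If $I_2\mid k$, update $h_n\leftarrow h_n+\mathrm{REFRESH}(\widehat\nabla_RF_n(a_2)-h_n)$.
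4. If $I_1\mid k$, set $c_n=\widehat\nabla_pF_n(a_1)$ and $\hat c=\bar h+\mathrm{AIR}(c_n-h_n)$.
5. Set $z_k'=(1-\beta_1)z_k+\beta_1\tilde z$ and $x_k=\theta z_k'+\beta_0y_k+\beta_1a_1+\beta_2a_2$.
6. Set $g_k=\hat c+\mathrm{LINK}(\widehat\nabla_sF_n(x_k)-c_n)$.
7. Set $z_{k+1}=z_k'-\alpha g_k$ and $y_{k+1}=x_k-\theta\alpha g_k$.

**Output:** $y_k$ and the references after line 3 of iteration $k$, with $k$ uniform in $\{0,\dots,I-1\}$.

Counting sampling and transmission separately, a stage lasts $2sI+2pI/I_1+2RI/I_2\le6sI$ rounds.

## III. Link Scheduling and Power Allocation

In this section, we construct the three operations and schedule the stages. Let

$$p=\left\lceil\frac d{\max\{K^{[g]},K^{[l]}\}}\right\rceil,\qquad m=\left\lceil\frac d{\max\{K^{[l]},\lfloor K^{[g]}/(16N)\rfloor\}}\right\rceil .$$

Then $p\le m\le d$, $p=O(1/\gamma_1)$ and $m=O(N/\gamma_N)$.

One round before sending a block $u$, a device reports a scale $r\in[\|u\|,2\|u\|]$. A zero block needs no transmission. As in [2], the scale accompanies the quantized entries. We account for its bits in Corollary 1.

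*Individual Transmission:* Split each vector into $m$ blocks, and consider a block $u$ of length $k$.

If $K^{[l]}\ge\lfloor K^{[g]}/(16N)\rfloor$, the device rounds its entries, independently and without bias, to multiples of $r/(2\sqrt k)$. The resulting integers have $\ell_1$-norm at most $3k$, so a signed unary code uses at most $5K^{[l]}$ bits.

Otherwise, the device sends $\sqrt{K^{[g]}P}\,u/r$ on $k\le K^{[g]}/(16N)$ analog symbols reserved for it. The BS rescales the received block and feeds it back.

REFRESH sends all blocks in this way, so $R=m$. In SPARSE, each device independently sends one uniformly chosen block. The BS multiplies it by $m$ and averages over the devices.

*Over-the-Air Transmission:* If $K^{[g]}\ge K^{[l]}$, AIR sends $p$ common blocks in turn. For each block, all devices use the power scalar $\sqrt{K^{[g]}P}/\max_nr_n$, which meets the power constraint. The BS divides by $N$ times this scalar. If $K^{[g]}<K^{[l]}$, then $p=m$, and AIR averages individual transmissions of all blocks.

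*Stage Scheduling:* There are two modes, each with a variance parameter $\nu$.

- The fast mode has $s=1$, $\mathrm{LINK}=\mathrm{SPARSE}$ and $\nu=2m/N$.
- The accurate mode has $s=p$, $\mathrm{LINK}=\mathrm{AIR}$ and $\nu=4/N$.

A multiple $I$ of $I_2$ is *admissible* if

$$I\ge2304\max\{I_2,\sqrt{\kappa\Lambda}\},\qquad \Lambda=1+\nu I_1+I_1I_2/N. \tag{2}$$

Starting from $w_0$ and $h_n=0$, TCR-H allots $T/2$ rounds to the fast mode and then $T/2$ rounds to the accurate mode. In each mode, let $I_{\min}$ be the least admissible length and $M=\lfloor T/(24sI_{\min})\rfloor$. We first run $M$ stages of length $I_{\min}$. We then run stages of lengths $I_{\min},2I_{\min},4I_{\min},\dots$ for as long as their total is at most $MI_{\min}$. The final model is $\hat w_T$.

## IV. Convergence Analysis

We begin with the errors of the three operations.

**Lemma 1.** *Given their inputs, all three operations are unbiased, and*

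$$\mathbb E\|\hat v_n-v_n\|_{\rm av}^2\le\tfrac14\|v_n\|_{\rm av}^2,$$

$$\mathbb E\|\mathrm{AIR}(v_n)-\bar v\|^2\le\tfrac4N\|v_n\|_{\rm av}^2,\qquad \mathbb E\|\mathrm{SPARSE}(v_n)-\bar v\|^2\le\tfrac{2m}N\|v_n\|_{\rm av}^2 .$$

*Proof.* Either form of individual transmission is unbiased, has variance at most $r^2/16\le\|u\|^2/4$, and is independent across devices. This gives the first bound, and the second when $K^{[g]}<K^{[l]}$. Otherwise, a block of AIR has variance at most $\max_nr_n^2/N^2\le4\sum_n\|u_n\|^2/N^2$, and we sum over blocks. In SPARSE, the estimates of the $v_n$ are independent, with second moments at most $\frac54m\|v_n\|^2$. ∎

We assume that each $F_n$ is convex and $L$-smooth, and that $F$ is $\mu$-strongly convex. Given the query points, sample gradients are independent and unbiased, with variance at most $\sigma^2$. We place no bound on the gradients or on their dissimilarity.

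Write $f=F-F^*$ and $\bar\sigma^2=\sigma^2/(HB)$. For a random state $(w,h_n)$, define

$$E=\mathbb E\|h_n-\nabla F_n(w)\|_{\rm av}^2,\qquad \tilde E=\max\{E-20\bar\sigma^2/R,\,0\},\qquad \Phi=\mathbb Ef(w)+\tilde E/L .$$

The initial value of $\Phi$ is at most $\Phi_0=f(w_0)+\|\nabla F_n(w_0)\|_{\rm av}^2/L$. A superscript $+$ refers to the output of a stage.

**Lemma 2.** *Suppose that the operations satisfy Lemma 1, $R\ge p$, and $I$ is admissible. Then*

$$\Phi^+\le\frac\Phi4+\frac{10(205+3N\nu)\bar\sigma^2}{\mu NsI}.$$

*Proof.* In iteration $k$, put $a_0=y_k$. For $i=0,1,2$, let

$$D_{i,k}=\mathbb E\big[F(a_i)-F(x_k)-\langle\nabla F(x_k),a_i-x_k\rangle\big].$$

Convexity and smoothness of the $F_n$ give

$$\mathbb E\|\nabla F_n(a_i)-\nabla F_n(x_k)\|_{\rm av}^2\le2LD_{i,k}. \tag{3}$$

Let $\mathcal D=\frac1I\sum_k\sum_i\beta_iD_{i,k}$. Note that $\beta_i\ge1/(4I_2)$ for all $i$.

*1) One iteration:* Write $g_k=\nabla F(x_k)+\xi+\zeta_k$, where $\xi=\hat c-\bar c$. The error $\zeta_k$ has zero mean given everything before line 6. The error $\xi$ is reused for $I_1$ iterations, but it has zero mean given $\tilde z$.

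We have $\sum_i\beta_i(a_i-x_k)=\theta(x_k-z_k')$ and $f(x_k)\le\langle\nabla F(x_k),x_k-w^*\rangle$. Hence

$$\mathbb Ef(x_k)\le\sum_i\beta_i\big(\mathbb Ef(a_i)-D_{i,k}\big)+\theta\,\mathbb E\langle\nabla F(x_k),z_k'-w^*\rangle .$$

By (2), $L\theta\alpha\le\frac12$, so

$$f(y_{k+1})\le f(x_k)-\theta\alpha\langle\nabla F(x_k),g_k\rangle+\tfrac{\theta\alpha}4\|g_k\|^2 .$$

Combine these bounds, expand $\|z_{k+1}-w^*\|^2$, and use $\langle e,g_k\rangle-\frac14\|g_k\|^2\le\|e\|^2$ with $e=\xi+\zeta_k$. This yields

$$\begin{aligned}\mathbb Ef(y_{k+1})\le{}&\sum_i\beta_i\big(\mathbb Ef(a_i)-D_{i,k}\big)+\frac\theta{2\alpha}\mathbb E\big[\|z_k'-w^*\|^2-\|z_{k+1}-w^*\|^2\big]\\&+\theta\alpha\,\mathbb E\big[\|\xi\|^2+\|\zeta_k\|^2\big]-\theta(1-\beta_1)\mathbb E\langle\xi,z_k-\tilde z\rangle .\end{aligned}$$

By Young's inequality, the last term is at most

$$\frac{\theta\beta_1(1-\beta_1)}{2\alpha}\mathbb E\|z_k-\tilde z\|^2+2\theta\alpha I_1\mathbb E\|\xi\|^2.$$

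Its first part is cancelled through the identity

$$\|z_k'-w^*\|^2=(1-\beta_1)\|z_k-w^*\|^2+\beta_1\|\tilde z-w^*\|^2-\beta_1(1-\beta_1)\|z_k-\tilde z\|^2 .$$

*2) Summation:* The anchors $a_1,a_2$ are drawn uniformly from their preceding periods. Thus $\sum_k\mathbb Ef(a_i)\le I_i\,\mathbb Ef(w)+\sum_k\mathbb Ef(y_k)$ for $i=1,2$, and the analogous bound holds for $\|\tilde z-w^*\|^2$. With $\mathcal V=\frac1I\sum_k\mathbb E[\|\zeta_k\|^2+3I_1\|\xi\|^2]$, summing over $k$ gives

$$\theta\sum_{k=0}^{I-1}\mathbb Ef(y_k)+I\mathcal D\le\frac32\mathbb Ef(w)+\frac{5\theta}{8\alpha}\mathbb E\|w-w^*\|^2+\theta\alpha I\mathcal V .$$

Dividing by $\theta I$ and using $\|w-w^*\|^2\le2f(w)/\mu$, we obtain

$$\mathbb Ef(w^+)+\mathcal D/\theta\le\tfrac14\mathbb Ef(w)+\alpha\mathcal V. \tag{4}$$

*3) References:* Let $E_k=\mathbb E\|h_n-\nabla F_n(a_2)\|_{\rm av}^2$ after line 3, and let $\bar E$ be its average over $k$. By (3), $E^+\le3\bar E+24LI_2\mathcal D$.

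By Lemma 1, $E_k-\frac54\bar\sigma^2/R$ is at most a quarter of the average of $\mathbb E\|h_n-\nabla F_n(y_j)\|_{\rm av}^2$ over the preceding period. In the first period it is at most $E/4$. Therefore $\bar E\le\frac14E^++\frac{I_2}{4I}E+\frac54\bar\sigma^2/R$. These two inequalities give

$$\bar E\le\frac{I_2}IE+24LI_2\mathcal D+\frac{5\bar\sigma^2}R,\qquad E^+\le\frac{3I_2}IE+96LI_2\mathcal D+\frac{15\bar\sigma^2}R. \tag{5}$$

By (2), the second bound implies

$$\tilde E^+/L\le\tilde E/(8L)+\mathcal D/(2\theta). \tag{6}$$

*4) Variances:* Lemma 1, (3) and $s\le p$ give

$$\mathbb E\|\zeta_k\|^2\le\Big(\frac1N+3\nu\Big)\frac{\bar\sigma^2}s+4\nu LD_{1,k},$$

$$\mathbb E\|\xi\|^2\le\frac4N\Big(\frac{\bar\sigma^2}p+6LD_{1,k}+6LD_{2,k}+3E_k\Big).$$

Average over $k$, and use (5), $I_1=p/s$ and $R\ge p$. Then

$$\mathcal V\le\frac{(205+3N\nu)\bar\sigma^2}{Ns}+1152\Lambda L\mathcal D+\frac{36\Lambda}I\tilde E .$$

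By (2), $1152\alpha\Lambda L\le1/(2\theta)$ and $36\alpha\Lambda/I\le1/(8L)$. Substituting into (4) and adding (6) completes the proof. ∎

**Theorem 1.** *Let $\tau=N/\gamma_N+\tau_0$. For every $T\ge1$, TCR-H meets the power constraint in every round, and*

$$\mathbb EF(\hat w_T)-F^*\le C\Phi_0e^{-cT/\tau}+\frac{C\sigma^2}{\mu NHBT}\left(1+\frac N{\gamma_N}e^{-cT/(\sqrt N\tau)}\right). \tag{7}$$

*Proof.* Consider one mode. If $M\ge1$, consecutive stage lengths at most double, and the last one is at least $(M+1)I_{\min}/4\ge T/(96s)$. By Lemma 2 and a geometric sum, the mode maps $\Phi$ to at most

$$4^{-M}\Phi+\frac{C(1+N\nu)\bar\sigma^2}{\mu NT}.$$

This also holds if $M=0$, when no stage is run.

Now use $p\le R\le m$ and $pm/N=O(1/(\gamma_1\gamma_N))$. The fast mode has $sI_{\min}=O(R+\tau_0)=O(\tau)$ and $N\nu=O(N/\gamma_N)$. The accurate mode has $N\nu=4$ and $sI_{\min}=O(R+\tau_0+p\sqrt\kappa)$, which is $O(\sqrt N\tau)$ because $\gamma_N\le N\gamma_1$. Composing the two maps gives (7). ∎

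Compared with (1), the leading term of (7) loses a factor $\kappa$ and has $\sigma^2$ in place of $G^2$. This is the optimal order for $NHBT$ calls to a general stochastic oracle [13]. There is no separate channel-noise term, and the effects of compression and initialization vanish exponentially.

The proof builds on the anchor momentum of Katyusha [14], the references of [5], [6], and restarts as in [15]. The additional difficulty is that the anchor gradient is itself noisy, and that its noise is reused. The second anchor $a_2$ keeps this noise small. Pulling $z_k$ toward $\tilde z$, which resembles the proximal term in gradient sliding [16], controls its reuse.

## V. Optimality of the Convergence Rate

We now consider any randomized algorithm in which each device accesses $F_n$ through at most $HB$ exact gradients per round. In each round, a device sends an arbitrary $b$-bit message and an arbitrary analog vector within the power constraint. This covers top-$K$ and time-correlated masks, error feedback and local steps. We reveal everything that the BS receives to all devices, and call it the *record*. Define

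$$A=\frac{K^{[g]}}2\big(1+\ln(1+N^2\,\mathrm{SNR})\big),\qquad\Gamma_1=\frac{A+b}d,\qquad\Gamma_N=\frac{A+Nb}d .$$

The analog link is handled by a change of measure. Put $\varrho=N^2\,\mathrm{SNR}$. The sum $u$ of the analog inputs satisfies $\|u\|^2\le\varrho K^{[g]}\sigma_0^2$, and every noise vector $z$ satisfies $\|u+z\|^2/(1+\varrho)\le\|z\|^2+\|u\|^2/\varrho$. The output density is therefore at most $e^A$ times that of $\mathcal N(0,(1+\varrho)\sigma_0^2\mathbf I)$. Multiplying over rounds gives the following rule.

> **Freezing rule.** If an event has probability at most $\pi$ whenever the analog outputs of $k$ rounds are replaced by fixed values, then its true probability is at most $e^{kA}\pi$.

We also use three standard facts [17].

- Independent $g,g'\sim\mathcal N(0,\mathbf I_d/d)$ satisfy the Chernoff bounds $\mathbb P(\|g\|^2>2)\le e^{-d/8}$ and $\mathbb P(\langle g,g'\rangle>a)\le e^{-da^2/4}$ for $0<a\le1$.
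- A matrix with at most $d$ such independent columns has norm at most $3$, except with probability $2e^{-d/2}$.
- The unit sphere in $\mathbb R^k$ has a $\frac14$-net of size at most $9^k$. A matrix norm is at most twice the maximum of its bilinear form over two such nets.

The next lemma limits each party's bits separately, so their total may far exceed $d$.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let at most $S$ parties have independent inputs, where input $i$ determines $g_i\sim\mathcal N(0,\mathbf I_d/d)$. Suppose that they communicate for $k$ rounds with $kA\le c_0d$, and that each sends at most $c_0d$ bits. Let $g=\sum_i\lambda_ig_i$, with fixed coefficients satisfying $\sum_i\lambda_i^2=1$. If $x$ is determined by the record and $\|x\|\le1$, then*

$$\mathbb P(\langle x,g\rangle>1/5)\le C2^Se^{-c_0d}.$$

*Proof.* Fix the randomness of the protocol and freeze the analog outputs. Let $\pi$ be the resulting probability. The inputs that produce a given record form a product set, so they are independent given the record.

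Draw $100$ conditionally independent copies of the inputs given the record. By Jensen's inequality, all copies satisfy $\langle x,g\rangle>1/5$ with probability at least $\pi^{100}$. In that case, the sum of the copies of $g$ has squared norm above $400$.

For a set $\mathcal I$ of parties, write $g_{\mathcal I}=\sum_{i\in\mathcal I}\lambda_ig_i$. Any two copies $g,g'$ satisfy

$$\langle g,g'\rangle=\sum_i\lambda_i^2\langle g_i,g_i'\rangle+4\operatorname*{avg}_{\mathcal I}\langle g_{\mathcal I},g'_{\mathcal I^c}\rangle, \tag{8}$$

where the average is over all subsets. Let $a=1/250$ and $q=e^{-da^2/4}$.

Taking the first copy on $\mathcal I$ and the second on $\mathcal I^c$ preserves the law of the inputs. Hence $\mathbb P(\langle g_{\mathcal I},g'_{\mathcal I^c}\rangle>a)\le q$.

For a diagonal term, write the probability of record $r$ as $p_rp_r'$, where $p_r$ is the measure of party $i$'s factor of the product set. Given $r$, the event $\langle g_i,g_i'\rangle>a$ has probability at most $\min\{1,q/p_r^2\}\le\sqrt q/p_r$. For fixed inputs of the other parties, at most $2^{c_0d}$ records are possible, so $\sum_rp_r'\le2^{c_0d}$. Thus $\mathbb P(\langle g_i,g_i'\rangle>a)\le2^{c_0d}\sqrt q$.

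Suppose that none of these events occurs and that every copy has $\|g\|^2\le2$. Then (8) bounds the squared norm of the sum by $200+9900\cdot5a<400$. Consequently,

$$\pi^{100}\le100e^{-d/8}+10^4\big(2^Sq+S2^{c_0d}\sqrt q\big).$$

For small $c_0$, this gives $\pi\le C2^Se^{-2c_0d}$. The freezing rule finishes the proof. ∎

**Theorem 2.** *Let $\kappa\ge C$, $\epsilon\le c/N^2$, $w_0=0$ and $d\ge(NHBT\kappa/\epsilon)^C$. Suppose that*

$$1\le T\le c\left(\frac1{\Gamma_1}+\sqrt\kappa+\sqrt{\frac\kappa{\Gamma_1\Gamma_N}}\right)\ln\frac1\epsilon. \tag{9}$$

*For every $T$-round algorithm, there are $L$-smooth, $\mu$-strongly convex quadratics $F_n$ with $\Phi_0\le1$ on which its output $\hat w$ satisfies $\mathbb P(F(\hat w)-F^*>\epsilon)\ge1/2$.*

The proof uses a Wishart instance, as in the query lower bounds of [18], and the Gaussian conditioning technique of [19]. The chain length $\sqrt{\kappa/S}$ below corresponds to that in [7].

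*Proof.* It suffices to treat the three terms of (9) separately. We construct random instances for which, with probability at least $1/2$, the losses are valid, $\Phi_0\le\bar\Phi$, and $f(\hat w)>\epsilon\bar\Phi$, where $\bar\Phi$ is deterministic. Rescaling the linear terms and fixing one instance then proves the claim.

*1) The first term:* Let $w^*$ be uniform in the unit ball. Take $F_1(w)=\frac\mu2\|w\|^2-N\mu\langle w^*,w\rangle$ and $F_n(w)=\frac\mu2\|w\|^2$ for $n>1$. Then $\Phi_0\le2N\mu$.

With fixed randomness and frozen analog outputs, $\hat w$ takes at most $2^{bT}$ values. Thus $\mathbb P(\|\hat w-w^*\|\le r)\le e^{(A+b)T}r^d$. Taking $r=\frac12e^{-\Gamma_1T}$ shows that $f(\hat w)>\frac\mu8e^{-2\Gamma_1T}$ with probability at least $1/2$. This is at least $2N\mu\epsilon$ when $T\le\ln(1/\epsilon)/(4\Gamma_1)$.

*2) Reduction to groups:* Let $c_1$ be a small absolute constant. For every integer $2\le S\le\min\{N,c_1\kappa\}$, we will prove the claim when

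$$T\le c\,\ell\sqrt{\kappa/S}\,\ln(1/\epsilon),\qquad\ell=1+\left\lfloor\frac{c_0d}{\max\{A,Nb/S\}}\right\rfloor. \tag{10}$$

The choice $S=2$ gives the second term of (9). The choice $S=\max\{2,\lfloor\Gamma_N/\Gamma_1\rfloor\}$ is within a factor two of $\Gamma_N/\Gamma_1\le N$. It gives $\ell\ge c_0/(2\Gamma_1)$, and hence the third term. If this choice exceeds $c_1\kappa$, the third term is $O(1/\Gamma_1)$ and is covered by step 1.

*3) The instance:* Form $S$ groups of $\lfloor N/S\rfloor$ devices. Let $X=[X_1,\dots,X_S]$, where the $X_i\in\mathbb R^{d\times\lfloor d/S\rfloor}$ have independent $\mathcal N(0,1/d)$ entries. Define $\lambda$ and $\rho\in(0,1)$ by

$$\lambda=\frac{9N}{(\kappa-1)\lfloor N/S\rfloor}=\frac{(1-\rho)^2}\rho .$$

Then $\vartheta=\ln(1/\rho)$ is of order $\sqrt{S/\kappa}$, and $\vartheta\le1/50$ for small $c_1$. Fix a unit vector $v_0$. Each device in group $i$ has the loss

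$$F_n(w)=\frac{L-\mu}{18}\|X_i^\top w\|^2+\frac\mu2\|w\|^2-\frac\mu{1-\rho}\langle v_0,w\rangle .$$

Leftover devices omit the first term. These losses are valid when $\|X\|\le3$, and $(XX^\top+\lambda\mathbf I)w^*=\frac{1-\rho}\rho v_0$.

Set $\eta=(\epsilon/\kappa)^{10}$ and $J=\lceil2\vartheta^{-1}\ln(1/\eta)\rceil$. Since $\epsilon$ is small, every error of size $O(J^3\sqrt\eta)$ below is less than $\epsilon/\kappa$. With $u_{-1}=0$, define

$$u_j=X^\top v_j-u_{j-1},\qquad v_{j+1}=Xu_j-v_j,\qquad0\le j\le J .$$

Then $XX^\top v_0=v_1+v_0$, and $XX^\top v_j=v_{j+1}+2v_j+v_{j-1}$ for $j\ge1$. Hence

$$(XX^\top+\lambda\mathbf I)\Big(\sum_{j=0}^J(-\rho)^jv_j-w^*\Big)=(-\rho)^J(v_{J+1}+\rho v_J). \tag{11}$$

*4) Revealing the matrices:* A gradient call consists of a left query $X_i^\top v$ and a right query $X_iu$. We let the devices in a group share all responses.

Split the rounds into $W=\lceil T/\ell\rceil$ windows of at most $\ell$ rounds. After $\hat w$ is output, append a window $W+1$. In it, group $i$ queries $v_j$ and the $i$th block $u_{j,i}$ of $u_j$, successively for $j=0,\dots,J$.

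By padding and Gram–Schmidt, we may assume that the query schedule is fixed, and that the right and left queries of group $i$ are orthonormal columns of matrices $U_i$ and $V_i$. The total number $Q$ of queries is $O(NHBT+SJ)$.

Given the past, the unrevealed part $(\mathbf I-V_iV_i^\top)X_i(\mathbf I-U_iU_i^\top)$ is the same projection of a fresh Gaussian matrix, independently across groups. This follows by induction, since orthogonal components of a Gaussian matrix are independent.

A new right query therefore reveals an innovation $g=(\mathbf I-V_iV_i^\top)\tilde g$. A new left query reveals $g'=(\mathbf I-U_iU_i^\top)\tilde g'$. Filling in the projected-out components with independent Gaussians makes all the raw vectors $\tilde g,\tilde g'$ independent, with $\mathcal N(0,1/d)$ entries. A group's view is determined by its own raw vectors, the record and the algorithm's randomness.

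Collect the innovations of group $i$ in matrices $G_i$ and $G_i'$. Let $G=[G_1,\dots,G_S]$, with raw counterpart $\tilde G$. Each query removes one rank-one term from the unrevealed part, so finally

$$X_i=G_iU_i^\top+V_iG_i'^\top+(\mathbf I-V_iV_i^\top)X_i(\mathbf I-U_iU_i^\top). \tag{12}$$

*5) A typical event:* Superscripts select columns or coefficients by window, and the subscript $-i$ selects the groups other than $i$. Let $\Pi_{i,t}$ be the orthogonal projection onto the span of $V_i^{\le t}$, $G^{<t}$ and $G_i^t$. We claim that, with probability at least $1/2$, we have $\|X\|\le3$ and the following for all $i$ and $t\le W$.

(a) The norms of $G^\top G-\mathbf I$, $SG_i'^\top G_i'-\mathbf I$, $G^\top v_0$ and $G-\tilde G$ are at most $\eta$.

(b) The norms of $\Pi_{i,t}G^{>t}$ and $\sqrt S(U_i^{\le t})^\top(G_i')^{>t}$ are at most $\eta$, and $\|(G^{>W})^\top\hat w\|\le\eta\|\hat w\|$.

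(c) $\|\Pi_{i,t}G_{-i}^t\|\le1/2$.

The inner product of an innovation with a previously determined unit vector has second moment at most $1/d$. Also, $d\|g\|^2$ and $d\|g'\|^2$ are chi-squared with $d-O(Q)$ and $d/S-O(Q)$ degrees of freedom, and $\mathbb E\|g-\tilde g\|^2\le Q/d$. After normalizing $\hat w$, each quantity in (a) and (b) thus has second moment at most $Q^{O(1)}/d$. Markov's inequality bounds their total failure probability by $Q^{O(1)}/(\eta^2d)$.

For (c), condition on the earlier windows, the algorithm's randomness, and the raw vectors of group $i$ in window $t$. Queries precede transmissions in each round, so $\Pi_{i,t}$ is determined by the record of at most $\ell-1$ rounds of this window.

Express $\Pi_{i,t}\tilde G^t_{-i}$ in an orthonormal basis of the range of $\Pi_{i,t}$, padded with zero vectors to a fixed size. For fixed unit coefficient vectors, its bilinear form is of the type $\langle x,g\rangle$ in Lemma 3, with the other groups as parties. The budgets in that lemma hold by (10). A union bound over two nets gives $\|\Pi_{i,t}\tilde G_{-i}^t\|\le2/5$, except with probability $e^{O(Q)-c_0d}$. Together with (a), this gives (c).

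The lower bound on $d$ now proves the claim. We work on this event from here on.

*6) The chain is nearly orthonormal:* Define $\phi_{j,i}=U_i^\top u_{j-1,i}$ and $\psi_{j,i}=V_i^\top v_j$. Let

$$\delta_j=v_j-G\phi_j\quad(j\ge1),\qquad\delta_{j,i}'=u_{j,i}-G_i'\psi_{j,i}\quad(j\ge0),$$

where $\phi_j$ and $\delta'_j$ stack the blocks of all groups. The appended queries ensure that $v_j=V_i\psi_{j,i}$ and $u_{j,i}=U_i\phi_{j+1,i}$ for $j\le J$. Thus (12) gives

$$\delta_{j,i}'=U_i(G_i^\top v_j-\phi_{j,i}),\qquad\delta_{j+1}=\sum_iV_i\big(G_i'^\top u_{j,i}-\psi_{j,i}/S\big).$$

By (a) and Cauchy–Schwarz, $\|\delta_0'\|\le\eta$ and

$$\|\delta_j'\|\le\eta\|u_{j-1}\|+(1+\eta)\|\delta_j\|,\qquad\|\delta_{j+1}\|\le\eta\|v_j\|+(1+\eta)\|\delta_j'\| .$$

As long as the earlier chain vectors have squared norm at most $2$, these errors are $O(J\eta)$. Property (a) then gives

$$\langle v_{j+1},v_{k+1}\rangle=\langle u_j,u_k\rangle+O(J\eta)=\langle v_j,v_k\rangle+O(J\eta),$$

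and $\langle v_0,v_j\rangle=O(J\eta)$ for $j\ge1$. By induction, the squared norms stay below $2$, and

$$\langle v_j,v_k\rangle=\mathbf 1\{j=k\}+O(J^2\eta),\qquad 0\le j,k\le J+1. \tag{13}$$

Since $\rho^J\le\eta^2$, (11) and (13) imply

$$\langle w^*,v_j\rangle=(-\rho)^j+O(J^3\eta)\quad(j\le J),\qquad\|w^*\|^2\le1/\vartheta. \tag{14}$$

In particular, $\Phi_0=\frac{\mu\langle v_0,w^*\rangle}{2(1-\rho)}+\frac\mu{\kappa(1-\rho)^2}\le\bar\Phi:=C\mu/\vartheta$.

*7) Progress per window:* Let $q_j(t)=\|\phi_j^{\le t}\|^2$, which measures how much of $v_j$ is revealed by window $t$. For $j\ge1$, split $G\phi_j=x+x'+x''$. Here $x$ uses the columns of $G^{<t}$ and $G_i^t$, $x'$ uses $G_{-i}^t$, and $x''$ uses $G^{>t}$.

We have $\Pi_{i,t}x=x$. Moreover, $\langle x,x'\rangle=O(\eta)$ by (a), and $\|\Pi_{i,t}x''\|=O(\eta)$ by (b). Applying (c) to $x'$ gives

$$\|\psi_{j,i}^{\le t}\|^2\le\|\Pi_{i,t}v_j\|^2\le q_j(t-1)+\|\phi_{j,i}^t\|^2+\tfrac14\|\phi_j^t\|^2+O(J\eta).$$

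From $u_{j,i}=G_i'\psi_{j,i}+\delta'_{j,i}$, (a) and (b), we also get

$$\|\phi_{j+1,i}^{\le t}\|\le S^{-1/2}\big(\|\psi_{j,i}^{\le t}\|+O(\eta)\big)+\|\delta_{j,i}'\| .$$

Square this bound and sum over $i$. Since $1/S+1/4\le3/4$ and $\|\phi_j^t\|^2=q_j(t)-q_j(t-1)$,

$$q_{j+1}(t)\le\tfrac14q_j(t-1)+\tfrac34q_j(t)+O(J\eta).$$

Starting from $q_j(0)=0$ and $q_1(t)\le2$, induction on $j$ gives $q_j(t)\le2^t(7/8)^{j-1}+O(jJ\eta)$. By (a) and (b),

$$|\langle\hat w,v_j\rangle|\le\|\hat w\|\Big(2^{1+W/2}(7/8)^{(j-1)/2}+O(J\sqrt\eta)\Big). \tag{15}$$

*8) The final error:* If $\|\hat w\|>2/\sqrt\vartheta$, then (14) gives $\|\hat w-w^*\|^2\ge1/\vartheta$.

Otherwise, let $j_0=\lceil C(W+\ln(1/\vartheta))\rceil$. Since $\frac12\ln\frac87>\frac3{50}$ and $\vartheta\le\frac1{50}$, the main term of (15) is at most $\rho^j/4$ for $j\ge j_0$.

Under (10), every $j\le j_0+1/\vartheta$ satisfies $\rho^j\ge\epsilon^{1/4}$, and hence $j\le J$. By (14) and (15), at least $1/\vartheta$ indices then have $|\langle\hat w-w^*,v_j\rangle|\ge\epsilon^{1/4}/2$. By (13), the Gram matrix of the $v_j$ has norm at most $2$, so $\|\hat w-w^*\|^2\ge\sqrt\epsilon/(8\vartheta)$.

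In both cases, $f(\hat w)\ge\mu\sqrt\epsilon/(16\vartheta)>\epsilon\bar\Phi$. ∎

We finally compare the two theorems in one model, with all bits counted. Let $T_\epsilon$ be the least number of rounds in which some algorithm with exact gradients reaches $F(\hat w)-F^*\le\epsilon$ with probability at least $2/3$, on every instance with $\Phi_0\le1$.

**Corollary 1.** *Let $b=6K^{[l]}$, $\phi^{[l]}=K^{[l]}/d$, $\kappa\ge C$, $\epsilon\le c/N^2$ and $d\ge\big(NHB\kappa/(\epsilon\phi^{[l]})\big)^C$. Then*

$$\frac{c\,(1/\gamma_1+\tau_0)}{\ln(N\,\mathrm{SNR})}\le\frac{T_\epsilon}{\ln(1/\epsilon)}\le C\left(\min\left\{\frac N{\gamma_N},\frac{\ln^2d}{\gamma_1}\right\}+\tau_0\right).$$

*Proof.* The lower bound follows from Theorem 2. The upper bound follows from Theorem 1 and Markov's inequality, with two adjustments.

First, we give a faster REFRESH for $K^{[g]}\ge K^{[l]}$. In the other case, $N/\gamma_N=O(1/\gamma_1)$ already. Let $r$ be the largest reported scale of the whole vectors $v_n$. Each device rounds without bias to multiples of $r/(2\sqrt{Nd})$. The variance is at most $r^2/(16N)\le\frac14\|v_n\|^2_{\rm av}$, as in Lemma 1.

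After a common shift, the integers have $O(\ln d)$ binary digits. The devices send each digit simultaneously with amplitude $\sqrt P$, repeated $C\ln d$ times. By averaging and rounding, the BS recovers all digit sums of the run with probability $1-O(1/d)$. This gives $R=O(p\ln^2d)$, which we use when it is below $m$. The proof of Theorem 1 then has time constant $O(R+\tau_0)$.

Second, each device reports the least scale $r=2^jr_0\ge\|u\|$ with integer $j\ge0$, where $r_0^2=\mu\epsilon/d^4$. Lemma 1 then holds with $\|v_n\|^2_{\rm av}+dr_0^2$ in place of $\|v_n\|^2_{\rm av}$. Since $s,p,R\le d$, the proof of Lemma 2 absorbs this change by taking $\bar\sigma^2=d^2r_0^2$. The final error increases by $O(\epsilon/d)$.

That proof also bounds $\mathcal D$ and $\bar E$, and thereby bounds the second moment of every transmitted vector by $d^{O(1)}r_0^2$. By Markov's inequality, all exponents $j$ are $O(\ln d)$ with probability $1-O(1/d)$. They fit in the remaining $K^{[l]}\ge\sqrt d$ bits. ∎

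For $\kappa\ge N^2\gamma_1/\gamma_N$, the term $\tau_0$ dominates, and uncoded TCR-H is optimal within a factor $O(\ln(N\,\mathrm{SNR}))$.

To see the gain from combining the links, take $K^{[g]}\approx\sqrt NK^{[l]}$, $N^{3/4}K^{[l]}\le d$ and $\kappa\ge N^{3/2}$. In the setting of Corollary 1, the number of rounds, in units of $(d\sqrt\kappa/K^{[l]})\ln(1/\epsilon)$, is as follows.

| Algorithm | Rounds |
|---|---|
| Any algorithm using only the digital links | $\Omega(N^{-1/2})$ |
| Any algorithm using only the analog link | $\Omega\big(N^{-1/2}/\ln(N\,\mathrm{SNR})\big)$ |
| TCR-H | $O(N^{-3/4})$ |

This comparison holds for given link budgets. If resources can instead be moved between the links at fixed $\gamma_N$, the formula for $\tau_0$ favors the analog link.

## VI. Conclusions

We have shown that a hybrid uplink supports accelerated linear convergence at constant power, without bounds on the gradients or on data heterogeneity. On ill-conditioned problems, its effective compression ratio is $\sqrt{\gamma_1\gamma_N}$. In high dimension, no choice of masks or codes improves this ratio by more than a logarithmic factor. The results are worst-case guarantees with unoptimized constants, and we have not evaluated TCR-H experimentally. Open problems include the remaining logarithmic factors, a matching converse for $\mathrm{SNR}<1$, and partial participation.
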